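# A Sharp Threshold for Self-Stabilizing Sparse Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network basis pursuit denoising, each node repeatedly solves an $\ell_1$ problem on its own data, with a penalty that pulls it toward the estimates of its neighbors. We ask when the true signal is the only state in which all nodes are simultaneously optimal. Consider the $\ell_2$ penalty, an $s$-sparse signal in $\mathbb R^N$, and $L$ well-connected nodes with $M$ Gaussian observations each. As $N/(sL)\to\infty$, there is a sharp threshold at
$$M=2s\log\frac{N}{sL}.$$
Above it, the suitably tuned algorithm converges linearly from every initial state and is robust to noise. Below it, a false equilibrium exists for every tuning and every network matrix. Cooperation therefore divides the ambient dimension by $L$, rather than the number of observations. We also determine the speed: with the best tuning, the algorithm needs $(N/s)\,e^{-(1+o(1))M/(2s)}$ iterations, even from its prescribed initialization.

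## I. Introduction

Sensor networks and distributed databases often have to estimate a sparse vector without pooling their observations. Zaki, Chatterjee, Mitra and Rasmussen [1] proposed network basis pursuit denoising (NBPDN) for this task. A node keeps only its current estimate, which it updates by solving a local convex problem. The method deliberately gives up global optimality in the hope of converging in few iterations.

This raises the question of what has been given up. Can every node be locally optimal while the network is wrong? If so, a transient fault or a warm start from an outdated signal can leave a permanent error. Borrowing a term from [2], we call the algorithm *self-stabilizing* if, without noise, it converges to the signal from every initial state. Our contributions are the following.

- We prove linear convergence from every initial state, in a regime where a node cannot recover the signal alone.
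- We construct false equilibria under a complementary condition. The two results locate the threshold $2s\log(N/(sL))$, including the constant.
- We prove a matching lower bound on the number of iterations, valid for every tuning.

### A. System Model

Node $l\in\{1,\dots,L\}$ observes
$$\mathbf y_l=\mathbf A_l\mathbf x+\mathbf e_l,\qquad \|\mathbf e_l\|\le\epsilon,\qquad \|\mathbf x\|_0\le s. \tag{1}$$
The link weights form a right stochastic matrix $\mathbf H=(h_{lr})$. When $\mathbf H$ is doubly stochastic, its spectral gap is $\gamma=1-\|\mathbf H-\frac1L\mathbf 1\mathbf 1^t\|^2$. We fix an accuracy parameter $\alpha\in(0,1)$.

**Assumption 1.** The entries of $\mathbf A_1,\dots,\mathbf A_L\in\mathbb R^{M\times N}$ are independent $\mathcal N(0,1/M)$ variables.

**Assumption 2.** $C_\alpha(s+\log L)\le M\le N$, where $C_\alpha$ is sufficiently large and depends only on $\alpha$.

The results are expressed through
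$$D=e^{M/(2s)},\qquad \Lambda=\max\Big\{1,\frac{N}{sD}\Big\}. \tag{2}$$
An isolated node using basis pursuit needs about $2s\log(N/s)$ observations [3], [4]. Thus $2s\log\Lambda$ is the number of observations that a node lacks.

### B. Literature Review

The closest work is [1]. It bounds the error of NBPDN when every local matrix satisfies a restricted isometry property (RIP), such as $\delta_{2s}<0.472$. Under that condition, noiseless recovery is already exact before any communication, so the bounds show no gain from cooperation. The bounds that cover all tunings also grow with the iteration count. Analyses of related thresholding algorithms [5], [6] likewise rest on restricted isometry or restricted convexity at individual nodes. A single $\ell_1$ problem with a prior estimate is analyzed in [7]. In a network the prior depends on the node's own matrix, so such an analysis cannot simply be iterated.

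Other algorithms solve one convex program for the whole network, using dual variables [8], a quadratic consensus penalty [9], or gradient tracking [10]. They can attain the centralized sample complexity, and our lower bounds do not apply to them. Sharp trade-offs between time and data for a single processor, above its recovery threshold, appear in [11]. The trade-off found here lies below the threshold of a single node. We know of no earlier characterization of the equilibria of NBPDN.

Our probabilistic tools are Gordon's inequalities [12], [13] and the Gaussian RIP [14]. The lower estimate in Lemma 1 is a relative of the quotient property [15]. The energy inequality in Lemma 4 adapts the usual analysis of projected consensus [16].

### C. Notations and Preliminaries

The symbols $C,c$ denote positive constants that depend only on $\alpha$. The constant $C_\alpha$ is chosen after them, so $D$ may be taken as large as needed. *With high probability* (w.h.p.) means with probability at least $1-e^{-cM}$. We put
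$$\eta=\alpha/100,\qquad t_j=\sqrt{2\max\{0,\log(N/j)\}}.$$
The set $\mathcal T$ is the support of $\mathbf x$, and $\mathbf q=\operatorname{sign}(\mathbf x)$. The vector $\mathbf u_{\mathcal S}$ agrees with $\mathbf u$ on $\mathcal S$ and vanishes elsewhere. The norm $\|\mathbf w\|_{[j]}$ is the root mean square of the $j$ largest magnitudes in $\mathbf w$.

**Lemma 1.** There is an absolute constant $C_0\ge1$ such that, w.h.p., for all $l$, all unit $\boldsymbol\nu\in\mathbb R^M$ and all integers $j\in[M,N]$,
$$\Big|\sqrt M\,\|\mathbf A_l^t\boldsymbol\nu\|_{[j]}-t_j\Big|\le C_0. \tag{3}$$
Consequently, for all integers $j\ge M$ and all $\mathbf f\in\mathbb R^N$,
$$\sqrt M\,\|\mathbf A_l\mathbf f\|\le(t_j+C_0)\big(\|\mathbf f\|_1+\sqrt j\,\|\mathbf f\|\big). \tag{4}$$

**Lemma 2.** W.h.p., for every integer $j\ge M$ and every $j$-sparse $\mathbf f$, at most $Cj(1+t_j^2)/M$ nodes satisfy $\|\mathbf A_l\mathbf f\|<(1-\eta)\|\mathbf f\|$.

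If $j\ge s\Lambda$, then $t_j^2\le M/s$, so this number of nodes is at most $Cj/s$.

**Lemma 3.** Fix $\mathbf x$ with $\|\mathbf x\|_0=s$. W.h.p., every node satisfies $\|\mathbf A_l\mathbf q\|\le(1+\eta)\sqrt s$ and
$$\|\mathbf z_{\mathcal T^c}\|_1\ge(1-\eta)\frac{\sqrt M}{t_s}\|\mathbf z\|\qquad\text{for all }\mathbf z\in\ker\mathbf A_l. \tag{5}$$

Section II recalls the algorithm and summarizes the results. Section III states them precisely, and Section IV concludes. All proofs are collected in Section V.

## II. Network Basis Pursuit Denoising

### A. The Algorithm

We study the algorithm called NBPDN-2 in [1], without modification. Its parameter $\lambda\in(0,1]$ enters only through $\kappa=(1-\lambda)/\lambda$. At iteration $k$, node $l$ forms the *anchor* $\mathbf v_l=\sum_rh_{lr}\hat{\mathbf x}_{r,k-1}$ and computes
$$\hat{\mathbf x}_{l,k}\in\operatorname*{arg\,min}_{\mathbf u}\ \|\mathbf u\|_1+\kappa\|\mathbf u-\mathbf v_l\|\quad\text{s.t.}\quad\|\mathbf y_l-\mathbf A_l\mathbf u\|\le\epsilon. \tag{6}$$
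Any minimizer may be chosen. The initialization in [1] is basis pursuit denoising (BPDN), which is (6) with $\kappa=0$.

A state $(\mathbf u_1,\dots,\mathbf u_L)$ is an *equilibrium* if each $\mathbf u_l$ solves (6) with anchor $\sum_rh_{lr}\mathbf u_r$. We measure the error by
$$E_k^2=\frac1L\sum_l\|\hat{\mathbf x}_{l,k}-\mathbf x\|^2.$$

*Main Theoretical Result:* On well-connected networks, and up to factors $D^{o(1)}$, self-stabilization requires $\Lambda$ nodes and recovery requires $\Lambda$ iterations. Both amounts are also sufficient.

### B. Discussions

Removing $2s$ observations from every node multiplies $\Lambda$ by $e$. The necessary network size and running time therefore grow exponentially with the local shortage of data. For example, let $s=N^a$ and $L=N^b$, where $a,b>0$ and $a+b<1$. Cooperation lowers the threshold from $2(1-a)s\log N$ to $2(1-a-b)s\log N$. Just above the new threshold, the algorithm takes about $N^b$ iterations.

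The choice of norm matters. NBPDN-1 uses $\|\mathbf u-\mathbf v_l\|_1$ in (6). If $\lambda\le1/2$, the triangle inequality makes every common solution of the noiseless systems an equilibrium. In that range NBPDN-1 cannot be self-stabilizing unless $LM\ge N$.

## III. Theoretical Analysis

We work on the events of Lemmas 1 and 2. Lemma 3 is used only for the lower bounds.

Within one iteration, write $\mathbf u_l=\hat{\mathbf x}_{l,k}$ and let $\bar{\mathbf u}$ be the mean of these vectors. Put
$$d_l=\|\mathbf u_l-\bar{\mathbf u}\|,\qquad \rho_l=\|\mathbf u_l-\mathbf v_l\|.$$
The symbols $d,\rho,\beta$ denote the root mean squares of $d_l,\rho_l,\beta_l$ over the nodes.

**Lemma 4.** Let $\mathbf u_l$ solve (6) with any anchor $\mathbf v_l$. There are $\mathbf g_l\in\partial\|\mathbf u_l\|_1$, $\boldsymbol\nu_l\in\mathbb R^M$, and $\mathbf p_l$ with $\|\mathbf p_l\|\le1$, such that
$$\mathbf w_l:=\mathbf g_l+\kappa\mathbf p_l=\mathbf A_l^t\boldsymbol\nu_l,\qquad \rho_l\mathbf p_l=\mathbf u_l-\mathbf v_l,\qquad\langle\mathbf w_l,\mathbf u_l-\mathbf x\rangle\le0. \tag{7}$$
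The last inequality is an equality if $\epsilon=0$.

Let $\kappa>0$ and $\mathbf a\in\mathbb R^N$, and let $\beta_l\ge0$ be any upper bound on $\langle\mathbf w_l,\mathbf u_l-\mathbf a\rangle+\|\mathbf a\|_1-\|\mathbf u_l\|_1$. Then
$$\|\mathbf u_l-\mathbf a\|^2\le\|\mathbf v_l-\mathbf a\|^2-\tfrac12\rho_l^2+2\beta_l^2/\kappa^2. \tag{8}$$
For an iteration with doubly stochastic $\mathbf H$ and $\gamma>0$,
$$\frac1L\sum_l\|\hat{\mathbf x}_{l,k}-\mathbf a\|^2\le\frac1L\sum_l\|\hat{\mathbf x}_{l,k-1}-\mathbf a\|^2-\tfrac12\max\{\rho^2,\gamma d^2\}+\frac{2\beta^2}{\kappa^2}. \tag{9}$$

### A. Bounds on estimation error from every initial state

In this subsection we assume that
$$\mathbf H\text{ is doubly stochastic and }\gamma L\ge\Lambda D^\alpha, \tag{10}$$
and we set
$$\kappa_*^2=s\Lambda D^{2\alpha/5}/\gamma,\qquad m=\lceil\kappa_*^2D^{2\alpha/5}\rceil.$$
To use (9), we bound $d$ from below and $\beta$ from above. The first lemma shows that local solutions are too sparse to agree on a wrong answer.

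**Lemma 5.** Under (10), if $\kappa\le\kappa_*$, every solution of (6) is $m$-sparse. Moreover, for $k\ge1$,
$$E_k\le4\epsilon+20\sqrt{m/s}\;d. \tag{11}$$

The second replaces the null space property, which individual nodes may lack. To absorb a common error, most nodes must either leave the consensus or spend $\ell_1$ norm outside $\mathcal T$.

**Lemma 6.** Suppose $\|\mathbf y_l-\mathbf A_l\mathbf u_l\|\le\epsilon$ for all $l$. For every integer $j\ge M$, all but at most $Cj(1+t_j^2)/M$ nodes satisfy
$$\|(\mathbf u_l)_{\mathcal T^c}\|_1\ge\frac{(1-3\eta)\sqrt M}{t_j+C_0}\big(\|\bar{\mathbf u}-\mathbf x\|-4\epsilon\big)_+-C\sqrt j\,d_l. \tag{12}$$

**Theorem 1 (Recurrence inequality).** Assume (10) and take $\kappa=\kappa_*$. W.h.p., simultaneously for all $s$-sparse signals, all admissible noise, all initial states and all $k\ge1$,
$$E_k\le\max\Big\{\Big(1-\frac{\gamma^2}{\Lambda D^\alpha}\Big)E_{k-1},\ \frac{100\,\epsilon}{\alpha}\Big\}.$$

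In particular, when $\epsilon=0$, agreement on $\mathbf x$ is the only equilibrium and every run converges to it. The previous state is arbitrary, so the inequality also applies after a fault or a change of signal.

### B. Existence of false equilibria

When $\kappa$ is large, the nodes can freeze at a wrong common solution. When $\kappa$ is small, the pull of the data on the support is weaker than the $\ell_1$ shrinkage. The next lemma quantifies the second effect.

**Lemma 7.** Fix $\mathbf x$ with $\|\mathbf x\|_0=s$. Suppose $\Lambda\ge D^\alpha$ and $\kappa^2\le M\Lambda D^{-\alpha}$. Put
$$j_0=\max\{M,\lceil\kappa^2/\eta^2\rceil\},\qquad\omega=(1+3\eta)\frac{\sqrt{M/s}}{t_{j_0}}.$$
Then $\omega\le1-\alpha/5$, and every vector $\mathbf w_l$ in (7) satisfies $\langle\mathbf q,\mathbf w_l\rangle<\omega s$.

**Theorem 2 (False equilibrium).** Fix $\mathbf x$ with $\|\mathbf x\|_0=s$, and let $x_{\min}$ be its smallest nonzero magnitude. Suppose $L\le\Lambda D^{-\alpha}$. W.h.p., for every right stochastic $\mathbf H$, every $\lambda\in(0,1]$ and all admissible noise, there is an equilibrium with
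$$\max_l\|\mathbf u_l-\mathbf x\|\ge\tfrac14\sqrt{\alpha s}\;x_{\min}.$$

**Corollary 1 (Sharp threshold).** Consider a sequence of noiseless problems with fixed signals, $\|\mathbf x\|_0=s$, and doubly stochastic network matrices. Suppose
$$R=\frac N{sL}\to\infty,\qquad\log L=o(s\log R),\qquad\log(1/\gamma)=o(\log R),$$
and let $M=(2\tau+o(1))\,s\log R$ for a constant $\tau>0$. The following hold with probability tending to one.

1. If $\tau>1$, NBPDN-2 is self-stabilizing for a suitable deterministic $\lambda$.
2. If $\tau<1$, it has a false equilibrium for every $\lambda\in(0,1]$.

### C. Bounds on the number of iterations

The rate in Theorem 1 is not an artifact of allowing bad initial states.

**Theorem 3 (Bound on convergence speed).** Assume (10), $\gamma\ge D^{-1/10}$, $\Lambda\ge D^{2\alpha}$ and $\epsilon=0$. Fix $\mathbf x$ with $s$ nonzero entries of equal magnitude, and initialize by BPDN. W.h.p., for every $\lambda\in(0,1]$,
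$$E_k\ge\frac{\alpha}{10}\|\mathbf x\|\qquad\text{for all }k\le\Lambda D^{-2\alpha}.$$
If $\kappa^2\le s\Lambda D^{-\alpha}$, this bound holds for all $k$.

The proof also gives $E_0\le2\|\mathbf x\|$. By Theorems 1 and 3, the optimally tuned algorithm therefore reaches relative error $\alpha/20$ after a number of iterations between $\Lambda D^{-2\alpha}$ and $C\Lambda D^\alpha/\gamma^2$. The last assertion of Theorem 3 shows that, in this setting, a tuning with $\lambda$ bounded away from zero never recovers the signal once $D$ is large.

## IV. Conclusion

Local optimality at every node of NBPDN-2 can guarantee recovery with fewer observations than an isolated node needs. The saving is $2s\log L$ observations per node, to leading order, and taking all of it costs about $L$ iterations.

The results concern Gaussian matrices and large $M/s$. We do not claim that the dependence on a small spectral gap is sharp. Theorem 2 does not assert that the BPDN initialization leads to the false equilibrium. The corresponding thresholds for NBPDN-1 with $\lambda>1/2$ and for the pruned algorithms of [1] are not determined here.

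## V. Theoretical Proofs

### A. Proof of Lemma 1

Let $\boldsymbol\xi$ be standard Gaussian in $\mathbb R^N$. For $t\ge0$, integration of the Gaussian density gives
$$\mathbb E\|(|\boldsymbol\xi|-t)_+\|^2\le Ne^{-t^2/2}. \tag{13}$$
Taking $t=t_j$ yields $\mathbb E\|\boldsymbol\xi\|_{[j]}\le t_j+1$. Next take $j$ disjoint blocks of $\lfloor N/j\rfloor$ coordinates. The norm $\|\boldsymbol\xi\|_{[j]}$ is at least the mean of the block maxima of $|\xi_i|$. Hence $\mathbb E\|\boldsymbol\xi\|_{[j]}\ge t_j-O(1)$, with an absolute constant.

Gordon's inequality [12] states that, for a norm $\phi\le\|\cdot\|$ on $\mathbb R^N$ and a standard Gaussian $N\times M$ matrix $\mathbf G$,
$$\mathbb E\phi(\boldsymbol\xi)-\sqrt M\le\mathbb E\min_{\|\boldsymbol\nu\|=1}\phi(\mathbf G\boldsymbol\nu)\le\mathbb E\max_{\|\boldsymbol\nu\|=1}\phi(\mathbf G\boldsymbol\nu)\le\mathbb E\phi(\boldsymbol\xi)+\sqrt M.$$
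Apply it to $\phi=\sqrt j\,\|\cdot\|_{[j]}$ and $\mathbf G=\sqrt M\mathbf A_l^t$. Both extrema are 1-Lipschitz in $\mathbf G$, so a one-sided deviation of $\sqrt j$ has probability at most $e^{-j/2}$. A union bound over $l$ and $j\ge M$ proves (3).

Separating the $j$ largest entries of $\mathbf w$ from the others gives
$$\langle\mathbf w,\mathbf f\rangle\le\|\mathbf w\|_{[j]}\big(\sqrt j\|\mathbf f\|+\|\mathbf f\|_1\big).$$
This proves (4) for $j\le N$. The case $j>N$ follows from $j=N$. ∎

### B. Proof of Lemma 2

It suffices to treat $j\le N$. A normalized Gaussian matrix with $P$ rows has $\delta_j\le\eta$ with probability at least $1-2e^{-t}$, provided $P\ge C(j\log(eN/j)+t)$ [14, Theorem 9.2].

Let $n=\lceil C'j(1+t_j^2)/M\rceil$, with $C'$ large. If $n>L$ there is nothing to prove. Otherwise, stack the matrices of any $n$ nodes and divide by $\sqrt n$. The result has $\delta_j\le\eta$ except with probability $2e^{-cnM}$. By Assumption 2, the total failure probability over the at most $L^n$ sets is at most $2e^{-cnM/2}\le2e^{-j}$. We sum this over $j\ge M$.

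On the remaining event, any $n$ nodes include one with $\|\mathbf A_l\mathbf f\|^2\ge(1-\eta)\|\mathbf f\|^2$. Thus at most $n-1$ nodes are exceptional. ∎

### C. Proof of Lemma 3

The first claim is a chi-square tail bound. A unit vector $\mathbf z$ that violates the inequality in (5) satisfies
$$\langle\boldsymbol\xi,\mathbf z\rangle\le\|\boldsymbol\xi_{\mathcal T}\|+(1-\eta)\sqrt M+\|(|\boldsymbol\xi|-t_s)_+\|.$$
By (13), the set of such vectors has Gaussian width
$$W\le(1-\eta)\sqrt M+2\sqrt s\le(1-\eta/2)\sqrt M.$$
The kernel of $\mathbf A_l$ meets a subset of the sphere of width $W<\sqrt{M-1}$ with probability at most $\exp(-(\sqrt{M-1}-W)^2/2)$ [13], [4]. A union bound over $l$ completes the proof. ∎

### D. Proof of Lemma 4

We omit the index $l$. By optimality, the objective has a subgradient $\mathbf w=\mathbf g+\kappa\mathbf p$ with $\langle\mathbf w,\mathbf u'-\mathbf u\rangle\ge0$ for every feasible $\mathbf u'$. The feasible set contains $\mathbf x$ and is invariant under translation by $\ker\mathbf A$. This proves (7). If $\epsilon=0$, then $\mathbf u-\mathbf x\in\ker\mathbf A$, which gives equality.

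Since $\langle\mathbf g,\mathbf u-\mathbf a\rangle\ge\|\mathbf u\|_1-\|\mathbf a\|_1$, we have
$$\|\mathbf u-\mathbf a\|^2+\rho_l^2-\|\mathbf v-\mathbf a\|^2=\frac{2\rho_l}\kappa\langle\mathbf w-\mathbf g,\mathbf u-\mathbf a\rangle\le\frac{2\rho_l\beta_l}{\kappa}\le\frac{\rho_l^2}2+\frac{2\beta_l^2}{\kappa^2}.$$
This is (8).

Let $d_-$ be the value of $d$ for the previous state. Multiplication by $\mathbf H$ preserves the mean and reduces the squared disagreement by at least $\gamma d_-^2$. It therefore reduces the mean squared distance to $\mathbf a$ by at least that amount. Also $d\le\sqrt{1-\gamma}\,d_-+\rho$, so the Cauchy–Schwarz inequality gives $\gamma d^2\le\gamma d_-^2+\rho^2$. Averaging (8) now proves (9). ∎

### E. Proof of Lemma 5

For the sparsity claim we may assume $m<N$. Put $j=\lceil\kappa_*^2D^{\alpha/5}\rceil$, so that $M\le j\le m$. Suppose $\mathbf u_l$ has at least $m$ nonzero entries. Then $\|\mathbf g_l\|_{[m]}=\|\mathbf g_l\|_{[j]}=1$, and (7) gives
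$$\|\mathbf w_l\|_{[m]}\ge1-D^{-\alpha/10},\qquad\|\mathbf w_l\|_{[j]}\le1+D^{-\alpha/10}.$$
On the other hand, $t_j^2\le2\log D$ and $t_j^2-t_m^2=2\log(m/j)\ge(\alpha/3)\log D$. Thus $t_j$ is large and $t_m^2\le(1-\alpha/6)t_j^2$. By (3),
$$1-2D^{-\alpha/10}\le\frac{\|\mathbf w_l\|_{[m]}}{\|\mathbf w_l\|_{[j]}}\le\frac{t_m+C_0}{t_j-C_0}\le1-\frac{\alpha}{13},$$
which is impossible for large $D$.

Now let $j_1=\lceil s\Lambda D^{\alpha/5}\rceil$, so that $M\le j_1\le m$. Since $N/j_1\le D^{1-\alpha/5}$,
$$t_{j_1}+C_0\le(1-\alpha/11)\sqrt{M/s}. \tag{14}$$
By (4), every $2m$-sparse $\mathbf f$ satisfies $\|\mathbf A_l\mathbf f\|\le3\sqrt{m/s}\,\|\mathbf f\|$. Condition (10) gives
$$m/s\le2LD^{-\alpha/5}. \tag{15}$$

Choose a node $r$ with $d_r\le d$, and let $\mathbf z=\mathbf u_r-\mathbf x$. This vector is $2m$-sparse. By Lemma 2 and (15), at most $L/4$ nodes have $\|\mathbf A_l\mathbf z\|<\|\mathbf z\|/2$. At most $L/4$ nodes have $d_l>2d$. For a node $l$ in neither group,
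$$\tfrac12\|\mathbf z\|\le\|\mathbf A_l(\mathbf u_l-\mathbf x)\|+\|\mathbf A_l(\mathbf u_r-\mathbf u_l)\|\le2\epsilon+9\sqrt{m/s}\,d.$$
Since $E_k\le\|\mathbf z\|+2d$, we obtain (11). ∎

### F. Proof of Lemma 6

Write $\mathbf z_l=\mathbf u_l-\mathbf x$, $\bar{\mathbf z}=\bar{\mathbf u}-\mathbf x$ and $b_l=\|(\mathbf z_l)_{\mathcal T^c}\|_1$. Let $j'=\lceil j/\eta^2\rceil$. Let $\mathcal S$ consist of $\mathcal T$ and the positions of the $j'$ largest magnitudes of $\bar{\mathbf z}$ outside $\mathcal T$, or all positions if there are fewer. Put $\mathbf f=\bar{\mathbf z}_{\mathcal S}$.

The best $j'$-term approximation of $(\mathbf z_l)_{\mathcal T^c}$ has Euclidean error at most $b_l/\sqrt{j'}$. Using it as a competitor for the best approximation of $\bar{\mathbf z}_{\mathcal T^c}$ gives, for every $l$,
$$\|\bar{\mathbf z}-\mathbf f\|\le d_l+\eta b_l/\sqrt j. \tag{16}$$
We also have
$$\|\mathbf z_l-\mathbf f\|\le2d_l+\eta b_l/\sqrt j,\qquad\|\mathbf z_l-\mathbf f\|_1\le\sqrt{|\mathcal S|}\,d_l+b_l.$$

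Apply Lemma 2 to $\mathbf f$, with sparsity $j'+s\le Cj$. Put $\sigma=\sqrt M/(t_j+C_0)\le\sqrt j$. At a nonexceptional node, (4) and $\|\mathbf A_l\mathbf z_l\|\le2\epsilon$ give
$$\sigma\big((1-\eta)\|\mathbf f\|-2\epsilon\big)\le\sigma\|\mathbf A_l(\mathbf z_l-\mathbf f)\|\le(1+\eta)b_l+C\sqrt j\,d_l.$$
Adding $\sigma$ times (16) yields
$$(1-\eta)\sigma\big(\|\bar{\mathbf z}\|-4\epsilon\big)\le(1+2\eta)b_l+C\sqrt j\,d_l.$$
This implies (12), because $(1-\eta)/(1+2\eta)\ge1-3\eta$. ∎

### G. Proof of Theorem 1

Suppose $E_k>100\epsilon/\alpha$. By (11) and (15),
$$E_k^2\le C(m/s)d^2\le CLd^2. \tag{17}$$
We use (9) with $\mathbf a=\mathbf x$ and $\beta_l=(\|\mathbf x\|_1-\|\mathbf u_l\|_1)_+$. At every node,
$$\|\mathbf x\|_1-\|\mathbf u_l\|_1\le\sqrt s\big(\|\bar{\mathbf u}-\mathbf x\|+d_l\big)-\|(\mathbf u_l)_{\mathcal T^c}\|_1. \tag{18}$$

Apply Lemma 6 with $j=j_1$. By (14), the leading coefficient in (12) is at least $(1+\alpha/20)\sqrt s$. At a nonexceptional node, the right side of (18) is therefore at most
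$$\sqrt s\Big(5\epsilon-\frac\alpha{20}\|\bar{\mathbf u}-\mathbf x\|\Big)+C\sqrt{j_1}\,d_l\le C\sqrt{j_1}\,(d+d_l).$$
Here we used $5\epsilon\le\alpha E_k/20$ and $E_k\le\|\bar{\mathbf u}-\mathbf x\|+d$.

The exceptional nodes form a fraction at most $Cj_1/(sL)$. At those nodes, (18) gives $\beta_l\le\sqrt s(E_k+d_l)$. Together with (17), this shows
$$\beta^2\le Cj_1\big(d^2+E_k^2/L\big)\le Cj_1d^2.$$
Hence $2\beta^2/\kappa_*^2\le CD^{-\alpha/5}\gamma d^2\le\gamma d^2/4$.

Put $\theta=\gamma^2/(\Lambda D^\alpha)$. By (9) and (17),
$$E_{k-1}^2\ge E_k^2+\frac{\gamma d^2}4\ge\Big(1+\frac{c\gamma s}m\Big)E_k^2\ge\big(1+cD^{\alpha/5}\theta\big)E_k^2.$$
For large $D$, the last factor is at least $(1-\theta)^{-2}$. ∎

### H. Proof of Lemma 7

Here $N=s\Lambda D$ and $j_0\le CM\Lambda D^{-\alpha}$. Thus $N/j_0\ge D^{1+\alpha}/(C\log D)$, and $t_{j_0}^2\ge(1+\alpha-o(1))M/s$ as $D\to\infty$. Since $(1+\alpha)^{-1/2}\le1-\alpha/4$, we get $\omega\le1-\alpha/5$.

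By (7), $\|\mathbf w_l\|_{[j_0]}\le1+\kappa/\sqrt{j_0}\le1+\eta$. Lemmas 1 and 3 then give
$$\langle\mathbf q,\mathbf w_l\rangle\le\|\mathbf A_l\mathbf q\|\,\|\boldsymbol\nu_l\|\le\frac{(1+\eta)^2\sqrt{sM}}{t_{j_0}-C_0}<\omega s.\qquad∎$$

### I. Proof of Theorem 2

The hypothesis implies $\Lambda\ge D^\alpha$, so $N=s\Lambda D$.

*Case 1: $\kappa^2\ge LM$.* We have $LM\le2N(\log D)/D\le N-s$. Fix $LM$ columns outside $\mathcal T$. The corresponding square submatrix of the stacked system is almost surely invertible. Hence some $\mathbf v$ supported on these columns satisfies $\mathbf A_l\mathbf v=\mathbf y_l$ for all $l$. For every $\mathbf u$,
$$\|\mathbf u\|_1+\kappa\|\mathbf u-\mathbf v\|\ge\|\mathbf v\|_1+(\kappa-\sqrt{LM})\|\mathbf u-\mathbf v\|\ge\|\mathbf v\|_1.$$
Agreement on $\mathbf v$ is therefore an equilibrium, and its error is at least $\|\mathbf x\|$.

*Case 2: $\kappa^2<LM$.* Lemma 7 applies. Let $\mathcal B$ be the Euclidean ball with center $\mathbf x$ and radius $2\|\mathbf x\|_1$. It contains the origin. An anchor in $\mathcal B$ produces only minimizers in $\mathcal B$. This is clear if $\|\mathbf u_l\|_1\le\|\mathbf x\|_1$. Otherwise $\kappa>0$, and it follows from (8) with $\mathbf a=\mathbf x$ and $\beta_l=0$.

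For $\theta\in(0,1)$, replace the anchors by $\mathbf v_l=\theta\sum_rh_{lr}\mathbf u_r$. The resulting set-valued map sends $\mathcal B^L$ into itself. It has a closed graph and nonempty convex values. By Kakutani's theorem [17], it has a fixed point $(\mathbf u_1,\dots,\mathbf u_L)$.

Choose $l$ maximizing $\langle\mathbf q,\mathbf u_l\rangle$, and suppose that $\|\mathbf u_l-\mathbf x\|<\frac14\sqrt{\alpha s}\,x_{\min}$. Then fewer than $\alpha s/16$ entries of $\mathbf u_l$ on $\mathcal T$ are zero or have the wrong sign. Consequently
$$\langle\mathbf q,\mathbf g_l\rangle\ge(1-\alpha/8)s>\langle\mathbf q,\mathbf w_l\rangle.$$
By (7), $\kappa\langle\mathbf q,\mathbf p_l\rangle<0$. Therefore
$$\langle\mathbf q,\mathbf u_l\rangle\le\langle\mathbf q,\mathbf v_l\rangle\le\theta\langle\mathbf q,\mathbf u_l\rangle.$$
This contradicts $\langle\mathbf q,\mathbf u_l\rangle\ge sx_{\min}-\sqrt s\|\mathbf u_l-\mathbf x\|>0$.

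Every such fixed point thus satisfies the asserted error bound. Let $\theta\to1$ and pass to a convergent subsequence. The limit is an equilibrium of (6) and satisfies the same bound. ∎

### J. Proof of Corollary 1

For every fixed $\alpha$, Assumption 2 eventually holds. We have $D=R^{\tau+o(1)}$ and $N/(sD)=LR^{1-\tau+o(1)}$. If $\tau<1$, apply Theorem 2 with $\alpha<\min\{1,(1-\tau)/\tau\}$.

Let $\tau>1$. If $L\ge R^{(\tau-1)/2}$, then $\gamma L/\Lambda\ge R^{(\tau-1)/2-o(1)}$, and Theorem 1 applies with $\alpha<(\tau-1)/(2\tau)$. Otherwise
$$M\ge\Big(\frac{2\tau}{\tau+1}-o(1)\Big)\,2s\log(N/s).$$
The descent cone of the $\ell_1$ norm at $\mathbf x$ has squared Gaussian width at most $2s\log(N/s)+5s/4$ [4]. By the bound quoted in Section V-C, basis pursuit then succeeds at all nodes with probability $1-Le^{-\Omega(M)}$. In this case take $\lambda=1$. ∎

### K. Proof of Theorem 3

By homogeneity, assume $\mathbf x=\mathbf q$. Put $\mu=1-\alpha/5$ and $K=s\Lambda D^{-\alpha}$. We first show that, for $0<\omega\le\mu$,
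$$\|\mathbf u\|\ge\mu\sqrt s\quad\Longrightarrow\quad\|\mathbf u_{\mathcal T}\|_1+0.8\,\omega\sqrt s\,\|\mathbf u-\mathbf q\|\ge\omega s. \tag{19}$$
Let $\zeta=\langle\mathbf q,\mathbf u\rangle/s$. The claim is immediate if $\zeta\ge\omega$. Otherwise it suffices to check that
$$|\zeta|+0.8\,\omega\sqrt{1+\mu^2-2\zeta}\ge\omega.$$
This holds for $\zeta\le0$ because $\mu\ge0.8$. It holds at $\zeta=\omega$, and hence on $[0,\omega]$ by concavity.

In the first two cases below, $j_0$ and $\omega$ are those of Lemma 7. We apply Lemma 4 with $\mathbf a=\mathbf 0$ and $\beta_l=(\omega s-\|\mathbf u_l\|_1)_+$. This is allowed because $\langle\mathbf w_l,\mathbf u_l\rangle=\langle\mathbf w_l,\mathbf q\rangle<\omega s$.

*Case 1: $\kappa^2\le\min\{K,sD^{1/5}\}$.* We have $j_0\le CsD^{1/5}$ and $N/s\ge D$, so $t_{j_0}\ge0.89\,t_s$. By (5), every $\mathbf u$ that is feasible at some node satisfies
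$$\|\mathbf u_{\mathcal T^c}\|_1\ge0.8\,\omega\sqrt s\,\|\mathbf u-\mathbf q\|.$$
By (19), a feasible $\mathbf u$ with $\|\mathbf u\|_1<\omega s$ therefore has $\|\mathbf u\|<\mu\sqrt s$.

For $\kappa=0$ we have $\|\mathbf u_l\|_1=\langle\mathbf w_l,\mathbf u_l\rangle<\omega s$. The BPDN initialization thus satisfies
$$\|\hat{\mathbf x}_{l,0}\|_1<\mu s,\qquad\|\hat{\mathbf x}_{l,0}\|<\mu\sqrt s. \tag{20}$$
For $\kappa>0$, either $\beta_l>0$ and $\|\mathbf u_l\|<\mu\sqrt s$, or (8) gives $\|\mathbf u_l\|\le\|\mathbf v_l\|$. All iterates stay in the ball of radius $\mu\sqrt s$. Hence $E_k\ge\alpha\sqrt s/5$ for all $k$.

*Case 2: $sD^{1/5}<\kappa^2\le K$.* Let $F_k^2=\frac1L\sum_l\|\hat{\mathbf x}_{l,k}\|^2$. We show that $F_k>(1-\alpha/10)\sqrt s$ implies $F_k\le F_{k-1}$. By (20) and induction, this gives $E_k\ge\sqrt s-F_k\ge\alpha\sqrt s/10$ for all $k$.

Put $j=\lceil\kappa^2D^{-1/6}\rceil\ge M$. It suffices to prove $\beta^2\le Cjd^2$. Indeed, then $2\beta^2/\kappa^2\le CD^{-1/6}d^2\le\gamma d^2/2$, and (9) gives $F_k\le F_{k-1}$.

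If $\|\bar{\mathbf u}\|<\mu\sqrt s$, then $d\ge\alpha\sqrt s/10$, and $\beta^2\le s^2\le Cjd^2$.

Suppose instead that $\|\bar{\mathbf u}\|\ge\mu\sqrt s$. Since $t_{j_0}^2\ge2\log D$ and $j_0/j\le CD^{1/6}$, we have $t_j+C_0\le1.1\,t_{j_0}$. The leading coefficient in (12) is therefore at least $0.8\,\omega\sqrt s$, and there are at most $Cj/(\omega^2s)$ exceptional nodes. At every other node, (12) and (19) give
$$\|\mathbf u_l\|_1\ge\|\bar{\mathbf u}_{\mathcal T}\|_1+0.8\,\omega\sqrt s\,\|\bar{\mathbf u}-\mathbf q\|-C\sqrt j\,d_l\ge\omega s-C\sqrt j\,d_l.$$
An exceptional node with $\beta_l>0$ has $\langle\mathbf q,\mathbf u_l\rangle<\mu s$, and hence $\|\mathbf u_l-\mathbf q\|\ge\alpha\sqrt s/5$. At such a node,
$$\beta_l\le\omega s\le C\omega\sqrt s\,(E_k+d_l).$$
Summing gives $\beta^2\le Cj(d^2+E_k^2/L)$. Since $\kappa\le\kappa_*$, (11) and (15) give $E_k^2\le CLd^2$, as required.

*Case 3: $\kappa^2>K$.* Put $j=\lceil K\rceil$. Then $M\le j\le N$ and $t_j-C_0\ge\sqrt{M/s}$. Also $\|\mathbf w_l\|_{[j]}\le2\kappa/\sqrt K$. By (3), $\|\boldsymbol\nu_l\|\le2\kappa\sqrt{s/K}$. Lemma 3 and (7) now give
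$$\langle\mathbf q,\mathbf p_l\rangle\le\frac{\|\mathbf A_l\mathbf q\|\,\|\boldsymbol\nu_l\|+s}{\kappa}\le\frac{4s}{\sqrt K}. \tag{21}$$

Let $\rho^{(i)}$ be the value of $\rho$ at iteration $i$. Apply (9) with $\mathbf a=\mathbf x$ and $\beta_l=\sqrt s\|\mathbf u_l-\mathbf x\|$ to get
$$E_i^2+\tfrac12(\rho^{(i)})^2\le E_{i-1}^2+(2s/K)E_i^2.$$
For $k\le\Lambda D^{-2\alpha}$ we have $2sk/K\le2D^{-\alpha}\le1/2$. Hence $E_i^2\le2E_0^2$ for $i\le k$. Summing the last display and using (20) gives
$$\sum_{i=1}^k(\rho^{(i)})^2\le4E_0^2\le16s.$$
Averaging by $\mathbf H$ preserves the network mean. By (20), (21) and the Cauchy–Schwarz inequality, the mean at iteration $k$ satisfies
$$\langle\mathbf q,\bar{\mathbf u}\rangle\le\mu s+\frac{4s}{\sqrt K}\sum_{i=1}^k\rho^{(i)}\le\mu s+16sD^{-\alpha/2}\le(1-\alpha/10)s.$$
Therefore $E_k\ge\|\bar{\mathbf u}-\mathbf q\|\ge\alpha\sqrt s/10$. ∎
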